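# Characterizing Rank Collapse in Multi-Relational MPNNs for Every Input and Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep message-passing neural networks (MPNNs) tend to drive their node representations towards a matrix of rank one. Roth et al. proposed to counter this with $l$ edge relations. They proved a lower bound of at most $l$ on the rank after one layer, for almost every input. Such a bound does not exclude convergence to rank one, and we show that their condition is neither necessary nor sufficient to exclude it. We replace their in-degrees by an invariant that counts typed walks, which we call the surviving rank. For linear and tanh networks with independent random layers, it determines exactly how many singular values are guaranteed to persist. This holds for every width, every weight density, and arbitrary signed relations, and for nonsingular layers even if the input is chosen after the weights. The guarantee extends to LeakyReLU. For this activation, we also prove a deterministic version for almost every set of shared weights. Finally, splitting by a partial ordering preserves as many dimensions as its longest increasing path has nodes, up to the width. Three relations can therefore preserve full rank.

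## 1 Introduction

MPNNs are a standard tool for learning on molecules, social networks, and other graphs. Their depth is limited by rank collapse: repeated convolution with one aggregation matrix aligns all feature channels [2, 3, 4]. Roth, Bause, Kriege, and Liebig [1] address this by splitting the edges into $l$ relations with separate feature transformations. Their main theorem bounds the rank of the output of one layer from below by the rank of an $n\times l$ matrix of in-degrees.

This theorem leaves three gaps. It concerns the algebraic rank, which can stay large while the representations converge to rank one. It excludes a null set of inputs, which a deep network may approach. And its bound never exceeds $l$, which is three for the proposed architecture.

In this work, we close these gaps by following the column space of the representations through several layers. Our contributions are the following:

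- We bound the rank for every input and every depth by the rank of a matrix of typed walks. The bound is exact for linear networks and contains the theorem of [1] (Section 4).
- We give a condition under which $r$ singular values persist uniformly in depth, at every width $d\ge r$. It is necessary and sufficient for linear and tanh networks, and sufficient for LeakyReLU (Section 4).
- We prove that almost every set of shared LeakyReLU weights prevents collapse of all non-zero inputs at once, under a complex version of the condition and an explicit bound on the width (Section 4).
- We evaluate the guarantee for splits by a partial ordering, where it can equal the number of nodes (Section 5).

## 2 Preliminaries

Let $A_1,\dots,A_l\in\mathbb R^{n\times n}$ be edge relations on $n$ nodes, with arbitrary real edge weights. We write $\operatorname{col}X$ for the column space and $\|X\|$ for the Frobenius norm. For a subspace $U\subseteq\mathbb R^n$, we set $\mathcal AU=A_1U+\dots+A_lU$.

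**Multi-Relational MPNNs.** As in [1], we study the iteration

$$X^{(t)}=\sigma\big(L_{W^{(t)}}(X^{(t-1)})\big),\qquad L_W(X)=A_1XW_1+\dots+A_lXW_l .$$

Here $X^{(t)}\in\mathbb R^{n\times d}$, each $W=(W_1,\dots,W_l)$ consists of $d\times d$ matrices, and $\sigma$ acts entrywise. We call the relations *nonsingular* if $L_W$ is invertible for some $W$, and hence for almost every (a.e.) $W$. This holds whenever some combination $\sum_kc_kA_k$ is invertible, as $W_k=c_kI$ shows.

Let $E=[A_1\mathbf 1\ \cdots\ A_l\mathbf 1]$ be the matrix of weighted in-degrees. Two nodes are *structurally independent* if their rows of $E$ are linearly independent. Theorem 4.5 of [1] states that $\operatorname{rank}X^{(1)}\ge\operatorname{rank}E$ for injective $\sigma$, a.e. input, and a.e. weights with enough output channels.

**Measuring Rank Collapse.** Let $s_1\ge s_2\ge\dots$ be the singular values of $X$, continued by zeros. We define

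$$\kappa_r(X)=s_r(X)/s_1(X),\qquad \kappa_r(0)=0 .$$

This function is scale invariant and continuous away from $0$. Representations collapse below rank $r$ if $\kappa_r(X^{(t)})\to0$. The case $r=2$ is rank collapse in the usual sense.

## 3 Related Work

**Rank Collapse and Its Remedies.** Collapse for a single relation was studied by Roth and Liebig [2], Roth [3], and Zhang et al. [4]. The latter advocate measuring it by the numerical rank. Proven remedies include residual connections and normalization [7], and large weight variances at infinite width [8]. For fully connected networks, Daneshmand et al. [9] obtain depth-independent rank bounds from batch normalization. Our results need none of these mechanisms.

**Operating on Multiple Relations.** The closest work is [1], which is also presented in the thesis [6]. Roth and Liebig [5] prove pairwise linear independence after one layer, for a.e. edge weights and features from a countable set. These results do not bound singular values across depth. Connections between MPNN features and walk counts appear in [10]. For one matrix, the rank of the walk matrix is a classical measure of controllability [11].

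**Guarantees for All Inputs.** We pass from one input to all inputs by counting dimensions. This idea is used by Sontag [12] and in the finite witness theorem of Amir et al. [13]. A related count shows that generic matrices expand subspaces [14]. In our setting, the input of each layer depends on all earlier weights, and shared weights provide no new parameters in later layers.

## 4 Characterizing the Rank that Survives Depth

We first fix the activation functions.

**Definition 4.1** (Admissible activations). A continuous function $\sigma$ is *admissible* if $\mathbb R$ is a union of finitely many non-degenerate intervals, on each of which $\sigma$ agrees with a real-analytic function $\varphi\colon\mathbb R\to\mathbb R$ with $\varphi'(0)\neq0$. The values $\varphi'(0)$ are the *slopes* of $\sigma$. We write $\mathcal D$ for the finite set of diagonal $n\times n$ matrices whose diagonal entries are slopes.

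The identity, tanh, sigmoid, softplus, ELU, and GELU have one slope. LeakyReLU has the slopes $1$ and $\alpha>0$. ReLU is not admissible, and it is not covered by the theorem of [1] either.

**Definition 4.2** (Walk rank and surviving rank). The *walk rank* of a subspace $U$ is

$$\rho_t(U)=\min_{D_1,\dots,D_t\in\mathcal D}\dim\big(D_t\mathcal A\cdots D_1\mathcal AU\big),\qquad\rho_0(U)=\dim U .$$

We set $\rho_t^*=\min_{u\ne0}\rho_t(\operatorname{span}u)$ and call $\rho^*=\max_{t\ge1}\rho_t^*$ the *surviving rank*.

For one slope, $\rho_t(\operatorname{span}u)$ is the rank of the matrix with the $l^t$ columns $A_{k_t}\cdots A_{k_1}u$. For $u=\mathbf 1$, this matrix counts weighted walks by their sequence of relation types. For $u=\mathbf 1$ and $t=1$, it equals $E$.

If the relations have a common non-zero kernel vector, then all $\rho_t^*$ with $t\ge1$ vanish. Otherwise $1\le\rho_1^*\le\rho_2^*\le\dots$, because $D\mathcal A\operatorname{span}u$ always contains a non-zero vector.

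**Theorem 4.3** (Walks bound the rank at every depth). *Let $\sigma$ be admissible. For every input $X^{(0)}$, with any number of channels, every $t\ge1$, and a.e. $W^{(1)},\dots,W^{(t)}$,*

$$\operatorname{rank}X^{(t)}\ \ge\ \min\big(d,\ \rho_t(\operatorname{col}X^{(0)})\big).$$

*Equality holds for the identity. For $t=1$, the lower bound $\min(d,\dim\mathcal A\operatorname{col}X^{(0)})$ also holds for every injective Borel function $\sigma$.*

All proofs are in Appendix A. A minor of $[A_1u\ \cdots\ A_lu]$ that is non-zero at $u=\mathbf 1$ is non-zero for a.e. $u$. The case $t=1$ therefore implies the theorem of [1].

We now turn to singular values. For random weights, we define

$$P_r=\lim_{\varepsilon\downarrow0}\ \limsup_{t\to\infty}\ \sup_{X^{(0)}\ne0}\ \Pr\big[\kappa_r(X^{(t)})\le\varepsilon\big],$$

$$C_r=\lim_{\varepsilon\downarrow0}\ \limsup_{T\to\infty}\ \sup_{X^{(0)}\ne0}\ \frac1T\,\#\big\{1\le t\le T:\kappa_r(X^{(t)})\le\varepsilon\big\}.$$

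Thus $P_r$ is the worst-case probability that a given deep layer has collapsed below rank $r$. The quantity $C_r$ is the fraction of collapsed layers that an adversary can achieve by choosing the input after seeing the weights.

**Theorem 4.4** (The surviving rank characterizes rank collapse). *Let $\sigma$ be admissible, zero exactly at $0$, and either bounded or positively homogeneous. Let $W^{(1)},W^{(2)},\dots$ be i.i.d. with an arbitrary Lebesgue density, and let $r\ge1$.*

*(a) If $r\le\min(d,\rho^*)$, then $P_r=0$.*

*(b) If $r\le\min(d,\rho^*)$ and the relations are nonsingular, then $C_r=0$ almost surely.*

*(c) Let $\sigma$ have one slope. Then $P_r=1$ whenever the hypothesis of (a) fails, and $C_r=1$ almost surely whenever the hypothesis of (b) fails.*

For linear and tanh networks, this is a complete dichotomy with no assumption on the graph or the width. The proof of (b) also shows that, if $\rho_\tau^*\ge r$, almost surely no non-zero input has more than $\tau(nd+1)$ layers of rank below $r$, however deep the network is.

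The condition is especially simple when one relation is $I$, as in the SAGE variant of [1], and $\sigma$ has one slope. Then $\mathcal A^t\operatorname{span}u$ grows strictly until it is invariant. Hence $\rho^*$ is *the smallest dimension of a non-zero common invariant subspace* of the relations, and $\rho^*_{r-1}\ge r$ for $2\le r\le\rho^*$. In particular, for $d\ge2$, rank collapse is prevented if and only if the relations have no common real eigenvector.

Next, we remove the randomness across layers. Let $\rho_t^{\mathbb C}$ be defined like $\rho_t^*$, but with $u\in\mathbb C^n$ and complex dimensions. Taking real and imaginary parts gives $\rho_t^*/2\le\rho_t^{\mathbb C}\le\rho_t^*$.

**Theorem 4.5** (Almost all shared weights prevent collapse of all inputs). *Let $\sigma$ be LeakyReLU with slope $\alpha>0$, including the identity. Assume that some linear combination of the relations is invertible, that $\rho_\tau^{\mathbb C}\ge r\ge2$, and that*

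$$d\ \ge\ 3\,l\,r^4\,\tau(\tau+r).$$

*Then for a.e. $W$, used in all layers, there is a constant $c>0$ such that*

$$\max_{0\le j\le r\tau}\kappa_r\big(X^{(t+j)}\big)\ \ge\ c\qquad\text{for all }X^{(0)}\ne0\text{ and all }t\ge0 .$$

*Moreover, if $\rho_\tau^{\mathbb C}\ge r$ holds for the identity, it holds for all but finitely many slopes $\alpha$.*

Suppose that one relation is $I$ and that no non-zero complex common invariant subspace has dimension below $r$. For all but finitely many slopes, we can then take $\tau=r-1$. Width $6lr^6$ thus suffices, whatever the number of nodes.

## 5 Obtaining a Large Rank using a Partial Ordering

We now consider the split proposed in [1]. Let $G$ be a connected undirected graph with $n\ge2$ nodes, possibly with self-loops. Let $\prec$ be a strict partial ordering of its nodes, for example by degree. For adjacent nodes $v_i$ and $v_j$, we let $A_1[i,j]>0$ if $v_j\prec v_i$, $A_2[i,j]>0$ if $v_i\prec v_j$, and $A_3[i,j]>0$ otherwise. All other entries are zero. The positive values are arbitrary, so sum, mean, and symmetric normalization are all covered.

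The *height* $h$ is the largest number of nodes on a $\prec$-increasing path in $G$.

**Proposition 5.1** (Long increasing paths give a large walk rank). *Let all slopes be positive. If $U$ contains a vector with positive entries, then $\rho_t(U)\ge h$ for all $t\ge h-1$. If $G$ is not bipartite and $h=n$, then $\rho_t^*=\rho_t^{\mathbb C}=n$ for all sufficiently large $t$.*

For an ordering along a Hamiltonian path of a non-bipartite graph, Theorem 4.4(a) therefore preserves all $\min(n,d)$ singular values. The bound of [1] is at most three.

For other orderings, symmetries such as twin nodes can make $\rho^*$ small. With standard initializations, LeakyReLU escapes from the corresponding subspaces unless the representations vanish entirely.

**Theorem 5.2** (The height survives at every width). *Let $G$ be non-bipartite and let $\sigma$ be LeakyReLU with $0<\alpha<1$. Let the layers be i.i.d. with a density that is positive near $0$. For $r=\min(d,h)$,*

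$$\lim_{\varepsilon\downarrow0}\ \limsup_{t\to\infty}\ \sup_{X^{(0)}}\ \Pr\big[X^{(t)}\ne0\text{ and }\kappa_r(X^{(t)})\le\varepsilon\big]=0 .$$

*For a.e. input and for every non-zero non-negative input, $X^{(t)}\neq0$ for all $t$ almost surely.*

This covers centered Gaussian and uniform initializations. For the degree ordering, $h\ge2$ whenever $G$ is not regular. That ordering thus prevents rank collapse on every connected, non-bipartite, non-regular graph, at every width $d\ge2$.

## 6 Examples

**Structural Independence Is Not Sufficient.** Take a star with $m\ge2$ leaves, the degree ordering, and symmetric normalization. Then $\operatorname{rank}E=2$. Use LeakyReLU or the identity, and i.i.d. standard Gaussian weights. After one layer, all leaves share a row $y$, and the center has a row $x$. These evolve by

$$x'=\sigma(\sqrt m\,yW_1),\qquad y'=\sigma(xW_2/\sqrt m).$$

If one row is zero, the rank is at most one from then on. Otherwise, let $\Delta_t=\log(\|x\|/\|y\|)$ at layer $t$. By rotation invariance, $\Delta_{t+1}=-\Delta_t+\log m+\xi_t$, where the $\xi_t$ are i.i.d. with finite positive variance. Hence $\Delta_{t+2}-\Delta_t=\xi_{t+1}-\xi_t$, and the central limit theorem gives $|\Delta_t|\to\infty$ in probability. Since $\kappa_2(X^{(t)})\le\sqrt m\,e^{-|\Delta_t|}$, every input collapses in probability. This also shows that Theorem 5.2 fails for bipartite graphs.

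**Structural Independence Is Not Necessary.** Let

$$A_1=\begin{bmatrix}1&0\\0&2\end{bmatrix},\qquad A_2=\begin{bmatrix}0&1\\2&0\end{bmatrix}.$$

Here $\operatorname{rank}E=1$, and $\det[A_1u\ A_2u]=2(u_1^2-u_2^2)$. Only the lines through $(1,\pm1)$ fail to expand. They are mapped to the lines through $(1,\pm2)$, which do expand. Thus $\rho^*=2$ for one slope, and Theorem 4.4 excludes collapse for $d\ge2$.

**The Height Bound Is Attained.** Take a complete multipartite graph with $h\ge3$ parts of distinct sizes, the degree ordering, and symmetric normalization. Its height is $h$. Nodes in the same part have equal rows after every layer, so the rank never exceeds $\min(d,h)$.

## 7 Conclusion

The rank that multiple relations preserve is governed by typed walks, of which in-degrees capture only the first step. This yields guarantees for every input and every depth, an exact characterization for linear and tanh networks, and a reason to prefer orderings with long increasing paths.

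Our results have limitations. The lower bounds on singular values come from compactness, so they are not explicit and depend on the graph. For LeakyReLU, we prove only sufficiency. Theorem 4.5 uses the complex walk rank, and we do not claim that its width is optimal. ReLU and feature-dependent edge weights are not covered.

## A Mathematical Details

### A.1 Proof of Theorem 4.3

Only null sets matter, so we may take independent standard Gaussian weights. Fix a matrix $X$ with column space $U$ and an integer $m\ge0$. We claim that, almost surely,

$$\rho_m\big(\operatorname{col}\sigma(L_W(X))\big)\ \ge\ \min\big(d,\rho_{m+1}(U)\big).\tag{1}$$

Let $V=\mathcal AU$. The claim is trivial if $V=0$. Otherwise, the columns $z_1,\dots,z_d$ of $L_W(X)$ are independent non-degenerate Gaussian vectors in $V$.

Fix $D_1,\dots,D_m\in\mathcal D$. Let $\mathcal B$ be the set of products $D_mA_{k_m}\cdots D_1A_{k_1}$, with $\mathcal B=\{I\}$ for $m=0$. Define the subspaces

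$$H_j=\operatorname{span}\{B\sigma(z_i):B\in\mathcal B,\ i\le j\},\qquad N_j=\{x:Bx\in H_j\text{ for all }B\in\mathcal B\}.$$

Condition on $z_1,\dots,z_j$ and suppose that $H_{j+1}=H_j$ with positive probability. Then $\sigma$ maps a subset of $V$ of positive measure into $N_j$. On a smaller subset of positive measure, $\sigma$ agrees with a single analytic map $\Phi(z)=(\varphi_i(z[i]))_{i\le n}$.

An analytic function on $V$ that vanishes on a set of positive measure vanishes everywhere. Hence $\Phi(V)\subseteq N_j$. Differentiating at $0$ gives $DV\subseteq N_j$ for some $D\in\mathcal D$. Thus $H_j$ contains $\sum_{B\in\mathcal B}BD\mathcal AU$, and $\dim H_j\ge\rho_{m+1}(U)$.

So $\dim H_j$ almost surely increases at each step until it reaches $\rho_{m+1}(U)$. There are finitely many choices of $D_1,\dots,D_m$, which proves (1). Applying (1) to consecutive layers with $m=t-1,\dots,0$ gives the lower bound. For the identity, $\operatorname{col}X^{(t)}\subseteq\mathcal A^t\operatorname{col}X^{(0)}$ gives equality.

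Finally, let $\sigma$ be injective and Borel, and let $k=\dim V$. Choose $k$ coordinates on which $V$ projects onto $\mathbb R^k$. The corresponding $k\times d$ submatrix of $L_W(X)$ has a density. It therefore suffices to show that $\sigma(Z)$ almost surely has full rank when $Z$ has i.i.d. Gaussian entries. The entries of $\sigma(Z)$ are independent and, by injectivity, have no atoms. By induction on the number of variables, a non-zero polynomial in such variables is almost surely non-zero. We apply this to a maximal minor. ∎

### A.2 Proof of Theorem 4.4

**Lemma A.1.** *Let $K$ be a compact metric space and let $Y(\theta)$ be a random matrix that depends continuously on $\theta\in K$. If $\operatorname{rank}Y(\theta)\ge r$ almost surely for each $\theta$, then $\sup_\theta\Pr[\kappa_r(Y(\theta))\le\varepsilon]\to0$ as $\varepsilon\downarrow0$.*

*Proof.* Otherwise, there are $\theta_j\to\theta$ and $\varepsilon_j\to0$ for which these probabilities stay away from zero. But $\kappa_r(Y(\theta_j))\to\kappa_r(Y(\theta))>0$ almost surely, so they tend to zero by dominated convergence. ∎

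**A compact state space.** Define $\sigma_s(x)=\sigma(sx)/s$ for $s>0$, and let $\sigma_0$ be the limit as $s\downarrow0$. The function $\sigma_0$ is linear on each half-line, and $\sigma(x)=\sigma_0(x)+O(x^2)$ near $0$. Hence $\sigma_s(x)$ is jointly continuous in $s\ge0$ and $x$. Each $\sigma_s$ is admissible, vanishes exactly at $0$, and has its slopes among those of $\sigma$.

If $\sigma$ is bounded, let $R$ be any bound on the norm of a layer's output. If $\sigma$ is homogeneous, then $\sigma_s=\sigma$, and we set $R=1$. The set

$$K=[0,R]\times\{Y\in\mathbb R^{n\times d}:\|Y\|=1\}$$

is compact and has dimension $nd$. For $\theta=(s,Y)\in K$, let $Y^{(t)}(\theta)$ be the trajectory with input $Y$ and activation $\sigma_s$. For $s>0$, the original trajectory with input $sY$ is $sY^{(t)}(\theta)$. From any non-zero layer output onwards, the original network therefore has the same values of $\kappa_r$ as the trajectory of some $\theta\in K$.

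For (a) and (b), choose $\tau\ge1$ with $\rho_\tau^*\ge r$.

**Part (a).** By Theorem 4.3, $\operatorname{rank}Y^{(\tau)}(\theta)\ge r$ almost surely for each $\theta$. Let $t>\tau$ and $X^{(0)}\ne0$. Since $\rho^*_{t-\tau}\ge1$, the same theorem shows that $X^{(t-\tau)}\ne0$ almost surely. Conditioning on this state gives

$$\Pr[\kappa_r(X^{(t)})\le\varepsilon]\ \le\ \sup_{\theta\in K}\Pr[\kappa_r(Y^{(\tau)}(\theta))\le\varepsilon].$$

The right side depends on neither $t$ nor $X^{(0)}$, and it tends to zero by Lemma A.1.

**Part (b).** Let $N=\tau(nd+1)$ and $T>N$. We first prove the following claim.

*For a.e. $W^{(1)},\dots,W^{(T)}$, every $\theta\in K$ has at most $N$ times $1\le t\le T$ with $\operatorname{rank}Y^{(t)}(\theta)<r$.*

By taking a countable union, we may restrict the weights to a bounded box. By nonsingularity, we may also restrict to invertible maps $L_{W^{(t)}}$. Then no $Y^{(t)}(\theta)$ is zero. Moreover, $\sigma$ is evaluated only on a bounded interval, so all sets below are definable in the o-minimal structure $\mathbb R_{\rm an}$ [15]. We use three facts on definable sets [16, Chapter 4]:

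- A subset of $\mathbb R^q$ is null exactly if its dimension is below $q$.
- Projections do not increase the dimension.
- The dimension of a set is at most the dimension of a projection plus the largest dimension of a fiber.

Suppose that there are more than $N$ times of rank below $r$. More than $\tau nd$ of them are at least $\tau$. Some residue class modulo $\tau$ therefore contains $nd+1$ such times $\tau\le t_1<\dots<t_{nd+1}$. Fix these times. Let $Z$ be the set of pairs of $\theta$ and weights for which all $Y^{(t_j)}(\theta)$ have rank below $r$.

Each layer has $p=ld^2$ parameters. Fix $\theta$ and the weights up to layer $t_j-\tau$. By Theorem 4.3, the weights of the next $\tau$ layers that give rank below $r$ form a null set, so they have dimension at most $\tau p-1$. These $nd+1$ groups of layers are disjoint. Choosing the layers in order, we find that the fiber of $Z$ over $\theta$ has dimension at most $Tp-(nd+1)$. Thus $\dim Z\le Tp-1$, and the projection of $Z$ to the weights is null. There are finitely many choices of times, which proves the claim.

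Let $c$ be the minimum over $\theta\in K$ of the $(N+1)$-th smallest of the values $\kappa_r(Y^{(t)}(\theta))$, $1\le t\le T$. For invertible layers, these values are jointly continuous in $\theta$ and the weights. Hence $c$ is measurable, and $c>0$ almost surely by the claim and compactness.

Divide the layers after the first into blocks of length $T$. Their constants $c$ are i.i.d. A block with $c>\varepsilon$ contains at most $N$ layers with $\kappa_r\le\varepsilon$, for all non-zero inputs simultaneously. By the law of large numbers, the upper limit in the definition of $C_r$ is almost surely at most $N/T+\Pr[c\le\varepsilon]$. Letting $\varepsilon\downarrow0$ along a sequence and then $T\to\infty$ gives $C_r=0$.

**Part (c).** If $r>d$, then $\kappa_r$ vanishes identically. If $\rho^*=0$, a common kernel vector gives a non-zero input with $X^{(t)}=0$ for all $t\ge1$. In both cases, $P_r=C_r=1$. If the relations are singular, such an input exists for each $W^{(1)}$, so $C_r=1$.

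It remains to treat $r>\rho^*\ge1$. Fix $T$ and choose a unit vector $u$ with $\rho_T(\operatorname{span}u)<r$. Let $Y^{(t)}$ be the trajectory of $\theta=(0,ue_1^\top)$. As $\sigma$ has one slope, $\sigma_0$ is linear, and $\operatorname{col}Y^{(t)}\subseteq\mathcal A^t\operatorname{span}u$. By Theorem 4.3, all $Y^{(t)}$ are almost surely non-zero.

For the inputs $X^{(0)}=sue_1^\top$, we have $X^{(t)}/s\to Y^{(t)}$ as $s\downarrow0$. Hence $\kappa_r(X^{(T)})\to0$ almost surely, which gives $P_r=1$.

If the relations are nonsingular, an invertible $L_W$ maps the matrices with columns in $U$ injectively to those with columns in $\mathcal AU$. Thus $\dim\mathcal AU\ge\dim U$ for every $U$. It follows that $\operatorname{rank}Y^{(t)}<r$ for all $t\le T$. For small $s$, all $T$ layers then have $\kappa_r\le\varepsilon$, which gives $C_r=1$. ∎

### A.3 Proof of Theorem 4.5

We first treat independent complex weights with fixed activation patterns. We then combine such layers into one shared layer, and show that one good shared layer forces almost all to be good. Set

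$$T=r\tau,\qquad B=lr^3(\tau+r),$$

and let $\odot$ denote the entrywise product.

**Lemma A.2.** *Let $b>B$ and fix masks $S_1,\dots,S_T\in\{1,\alpha\}^{n\times b}$. For a.e. complex weights $W^{(1)},\dots,W^{(T)}$ of width $b$, every trajectory*

$$X_t=S_t\odot L_{W^{(t)}}(X_{t-1}),\qquad 0\ne X_0\in\mathbb C^{n\times b},$$

*has $\operatorname{rank}X_t\ge r$ for some $0\le t\le T$.*

*Proof.* We may assume that all layers are invertible, so that all $X_t$ are non-zero. Suppose that all ranks are below $r$. Call step $t$ *regular* if $\operatorname{col}X_t\supseteq D\mathcal A\operatorname{col}X_{t-1}$ for some $D\in\mathcal D$. As $\rho_\tau^{\mathbb C}\ge r$, no $\tau$ consecutive steps are regular. We can therefore select $r$ irregular steps.

For each $t$, let $V_t$ consist of rows of $X_t$ that form a basis of its row space. At step $t$, let $m_i$ be row $i$ of

$$M=[A_1X_{t-1}\ \cdots\ A_lX_{t-1}].$$

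Let $w_j\in\mathbb C^{lb}$ be column $j$ of the vertically stacked weights $W^{(t)}$. Then $X_t[i,j]=S_t[i,j]\,m_iw_j$.

*An irregular step constrains every column of the weights.* Let $i_1,\dots,i_k$, with $k<r$, be the basis rows of $X_t$. Write $X_t=\Gamma V_t$, so that $\operatorname{col}\Gamma=\operatorname{col}X_t$. For $s\in\mathbb C^k$, define row vectors and outer products

$$y_i(s)=\sum_{a=1}^k\Gamma[i,a]\,s_a\,m_{i_a},\qquad Q_i(s)=\big(y_i(s)-m_i\big)^\top\big(y_i(s)-\alpha m_i\big).$$

Then $Q_i(s)=0$ exactly if $y_i(s)\in\{m_i,\alpha m_i\}$. If this held for some $s$ and all $i$, we would have $\operatorname{col}(DM)\subseteq\operatorname{col}\Gamma$ for some $D\in\mathcal D$, and the step would be regular. So the $Q_i$ have no common zero.

The entries of the $Q_i$ are polynomials of degree at most two in $k$ variables. They span a space of dimension at most $\binom{r+1}2$. Hence there are at most $\binom{r+1}2$ *witness rows* $i$ whose matrices $Q_i$ already have no common zero. For a witness row $i$ and a column $j$, put

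$$g_{ij}=S_t[i,j]\,m_i-y_i\big(S_t[i_1,j],\dots,S_t[i_k,j]\big).$$

The identity $X_t=\Gamma V_t$ and the choice of witness rows give, for every column $j$,

$$g_{ij}w_j=0\ \text{ for all witness rows }i,\qquad g_{ij}\ne0\ \text{ for at least one.}\tag{2}$$

*The constraints depend on few parameters.* Fix the ranks, the selected steps, and the indices of all basis and witness rows. There are finitely many choices. Each of the $l$ parts of $m_i$ is a combination of the rows of $V_{t-1}$, so $m_i$ is described by at most $l(r-1)$ coefficients. Let $\xi$ collect:

- the entries of $V_0$;
- the coefficients of $m_i$ for all basis rows at all steps;
- the coefficients of $m_i$ and the row $\Gamma[i,\cdot]$ for all witness rows at the selected steps.

The number of these parameters is at most

$$(r-1)b+Tl(r-1)^2+r\binom{r+1}2(l+1)(r-1)\ \le\ (r-1)b+B\ <\ rb .$$

By induction on $t$, the matrix $V_t$ is a polynomial in $\xi$ and $W^{(1)},\dots,W^{(t)}$. The vectors $g_{ij}$ of step $t$ are polynomials in $\xi$ and $W^{(1)},\dots,W^{(t-1)}$ only.

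Now let $\xi$ vary freely. Consider the constructible set of pairs of $\xi$ and weights that satisfy (2) at all selected steps. For fixed $\xi$, choose the layers in order. At each selected step, each of the $b$ columns must lie in a proper linear subspace determined by the earlier choices. The fiber over $\xi$ therefore has codimension at least $rb$ in the space of weights. Since $\xi$ has fewer than $rb$ entries, the projection to the weights has positive codimension and is null. ∎

**Bad shared weights form an algebraic set.** We use the main theorem of elimination theory [17]: the projection of a Zariski closed subset of $\mathbb C^p\times\mathbb P^q(\mathbb C)$ to $\mathbb C^p$ is Zariski closed.

Fix masks $S=(S_1,\dots,S_T)$ of width $d$. Let $\mathcal N_S$ be the set of complex $W$ for which some trajectory $X_t=S_t\odot L_W(X_{t-1})$ with $X_0\ne0$ has rank below $r$ at all times $0\le t\le T$. The $r\times r$ minors of $X_t$ are polynomial in $W$ and homogeneous polynomials in $X_0$. Hence $\mathcal N_S$ is Zariski closed.

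**One good shared layer exists.** Since $T\ge2$, $B\ge24$, and $B\ge4T$, we have

$$d\ge3TB\ge(2T+1)(B+1)+T(T-1).$$

Every integer of size at least $T(T-1)$ is a non-negative integer combination of $T$ and $T+1$. So $d=Tb_1+(T+1)b_2$ with $b_1,b_2>B$.

Arrange the channels in two cycles, one with $T$ groups of $b_1$ channels and one with $T+1$ groups of $b_2$ channels. Let each $W_k$ map every group only to the next group of its cycle, with separately chosen blocks.

A non-zero input is non-zero on some group. The content of this group moves along its cycle without interacting with the other groups. In $T$ steps, it passes through $T$ different tuples of blocks, under fixed submatrices of the masks. We apply Lemma A.2 to each of the finitely many starting groups. For a.e. choice of blocks, every non-zero input then produces a submatrix of rank at least $r$ by time $T$. Such a $W$ lies outside $\mathcal N_S$.

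**Almost all real layers are good.** Each $\mathcal N_S$ is thus contained in the zero set of a non-zero polynomial, so its real points form a null set. Let $W$ be real and outside the finitely many sets $\mathcal N_S$, with $L_W$ invertible.

Every LeakyReLU trajectory follows some sequence of masks. Hence $\max_{0\le j\le T}\kappa_r(X^{(j)})$ is positive for every input of norm one. It is continuous in the input, because no $X^{(j)}$ vanishes. Let $c>0$ be its minimum on the unit sphere. By homogeneity and weight sharing, the same bound holds starting from every $X^{(t)}$.

**Exceptional slopes.** Fix the positions of $\alpha$ in $D_1,\dots,D_\tau$. Consider the $\alpha\in\mathbb C$ for which some $u\ne0$ has $\dim(D_\tau\mathcal A\cdots D_1\mathcal A\operatorname{span}u)<r$. By elimination, they form a Zariski closed subset of $\mathbb C$. If this set does not contain $1$, it is finite. There are finitely many choices of positions. ∎

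### A.4 Proof of Proposition 5.1

Fix $D_1,\dots,D_t$ and let $\bar A=A_1+A_2+A_3$. The matrix $\bar A$ maps positive vectors to positive vectors. The matrices $D_i$ preserve signs and supports.

Start from a positive vector in $U$, and let $0\le j<h$. Use $\bar A$ in the first $t-j$ steps and $A_1$ in the last $j$ steps. The result lies in $D_t\mathcal A\cdots D_1\mathcal AU$. Its support is the set $F_j$ of nodes at which an increasing path with $j$ edges ends. These sets are nested, and the $(j+1)$-th node of a longest increasing path lies in $F_j\setminus F_{j+1}$. The $h$ vectors are therefore linearly independent, over $\mathbb R$ and over $\mathbb C$.

Now let $h=n$ and number the nodes along the path. Then $A_1$ is strictly lower triangular with a non-zero subdiagonal. If the first non-zero entry of $u\in\mathbb C^n$ has index $i<n$, then that of $DA_1u$ has index $i+1$. After at most $n-1$ steps, we reach a non-zero multiple of $e_n$.

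As $G$ is connected and not bipartite, some power $\bar A^m$ has only positive entries. After $m$ further steps, the space contains a positive vector. The first part then gives dimension $n$ for all $t\ge2(n-1)+m$. ∎

### A.5 Proof of Theorem 5.2

The products $D_t\bar A\cdots D_1\bar A$ form a countable family of non-negative matrices without zero columns. For a.e. input and every non-zero non-negative input, none of them annihilates the input. Theorem 4.3 then gives the last statement. The first statement is trivial for $d=1$, so let $d\ge2$. Choose $m\ge1$ such that $\bar A^m$ has only positive entries.

**Reaching a positive column.** The future of a state $X$ depends only on $M(X)=[A_1X\ A_2X\ A_3X]$. For $\delta>0$, let $\mathcal K_\delta$ be the cone of non-zero matrices $Y$ whose first column is entrywise at least $\delta\|Y\|$. We claim that there are $\delta,\eta>0$ such that every state with $M(X)\ne0$ is mapped into $\mathcal K_\delta$ by the next $m+1$ layers with probability at least $\eta$.

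Let $M\in\mathbb R^{n\times3d}$ be any matrix of norm one, and choose $w$ with $z=Mw\neq0$. Let the first layer produce $\sigma(z)$ and $\sigma(-z)$ as its first two columns. Their sum is $(1-\alpha)|z|$.

In the second layer, give every $W_k$ the first column $e_1+e_2$. In the next $m-1$ layers, give every $W_k$ the first column $e_1$. The first column of the output is then $(1-\alpha)\bar A^m|z|$, which is positive. By homogeneity, we may scale these weights into the neighborhood of $0$ on which the density is positive.

By continuity, the output lies in some fixed $\mathcal K_\delta$ for all matrices near $M$ and all weights in an open set of positive probability. A finite cover of the unit sphere and homogeneity prove the claim.

**Uniformity in depth.** Fix $J\ge1$ and let $t\ge h+J(m+1)$. Define

$$t_j=t-h-(J-j)(m+1),\qquad 0\le j\le J.$$

If $X^{(t)}\ne0$, then $M(X^{(t_j)})\ne0$ for all $j$. By the claim and successive conditioning, the probability that $X^{(t)}\ne0$ and none of $X^{(t_1)},\dots,X^{(t_J)}$ lies in $\mathcal K_\delta$ is at most $(1-\eta)^J$. Hence

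$$\Pr\big[X^{(t)}\ne0,\ \kappa_r(X^{(t)})\le\varepsilon\big]\ \le\ (1-\eta)^J+\sum_{j=1}^J\ \sup_{Y^{(0)}\in\mathcal K_\delta,\ \|Y^{(0)}\|=1}\Pr\big[\kappa_r(Y^{(t-t_j)})\le\varepsilon\big],$$

where $Y^{(i)}$ is the trajectory with input $Y^{(0)}$.

The numbers $t-t_j\ge h$ do not depend on $t$, and the suprema range over a compact set. By Proposition 5.1 and Theorem 4.3, each $Y^{(t-t_j)}$ almost surely has rank at least $r$. By Lemma A.1, the sum tends to zero as $\varepsilon\downarrow0$. The limit in the theorem is therefore at most $(1-\eta)^J$ for every $J$. ∎
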